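\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\p}{\partial}

\title[Invisible perturbations of diffusions]{Invisible perturbations of discretely observed time-dependent diffusions on an interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a non-degenerate diffusion with smooth time-dependent coefficients on a bounded interval, absorbed or reflected at the boundary and observed at finitely many fixed times. Fix a compact set of times containing no observation time. We prove that every sufficiently small smooth perturbation of the coefficients on this set can be completed outside it so that the law of the data is exactly unchanged, for every initial state. If only the drift is perturbed, only the drift has to be corrected. In the other direction, when the diffusion coefficient is known, the transition kernels determine the drift at the observation times, and recording also the absorption time of an absorbed process determines it everywhere. We draw the consequences for the consistency of Bayesian inference from repeated trajectories.
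\end{abstract}
\maketitle

{\small
\noindent{\it Key words.} inverse problems, Bayesian inference, diffusion processes, identifiability, Darboux transformation, Carleman estimates

\noindent{\it AMS subject classifications.} 62M05, 35R30, 60J60, 62F15, 93B05
}

\section{Introduction}

A diffusion model is often fitted to a few dated measurements and then used to describe what happened between them. We consider the equation
\begin{equation}\label{sde}
dX_t=b(X_t,t)\,dt+\sqrt{a(X_t,t)}\,dW_t
\end{equation}
on $[0,1]$, observed at times $0=s_0<\dots<s_n=T$. The coefficients enter the likelihood only through the transition kernels
\[
P_i^{a,b}(x,dy)=\mathbb P(X_{s_i}\in dy\mid X_{s_{i-1}}=x),\qquad 1\le i\le n .
\]
In this setting Croix, Dashti and Kiss \cite{CDK} showed that the posterior distribution of $(a,b)$ is well defined and stable, under an integrability condition on the prior. This leaves open what the posterior can learn. No number of independent trajectories reveals more than the kernels, so the question is what the kernels say about $(a,b)$.

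For time-independent coefficients and reflecting boundaries, one kernel determines both functions \cite{HST}, and optimal rates of estimation \cite{GHR} and of posterior contraction \cite{NS} are known. For time-dependent coefficients there is an evident ambiguity, since the space variable and the clock may be changed between observations. It disappears when $a$ is known. A count of variables then suggests uniqueness, as the kernel and the drift are both functions of two variables. The closest results on the whole space point the same way. Caro and Ruiz \cite{CR} proved that the map from initial to final state of the Schr\"odinger equation determines a time-dependent potential with super-exponential decay, in dimension at least two. Alberola, Aroua and Caro \cite{AAC} recover a class of potentials from the corresponding map for the heat equation.

In this paper we show that on an interval the kernels place no local constraint at all on smooth coefficients away from the observation times. Let $J$ be a compact set of times avoiding the $s_i$; its measure may be arbitrarily close to $T$. Any sufficiently small smooth change of $(a,b)$ during $J$ can be hidden exactly by a small smooth correction outside $J$, and this remains true when $a$ is held fixed (Theorem \ref{thm:hide}). We then show, for known $a$, that the drift at the observation times is determined. For absorbed processes, one more number per trajectory, the absorption time, determines the whole drift (Theorem \ref{thm:see}).

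The first theorem says that the entire propagator of a parabolic equation is locally exactly controllable through its drift. The exact results on multiplicative control that we know of use a control with a fixed spatial profile, and steer one solution \cite{ACU} or, for the Schr\"odinger equation, finitely many \cite{MN}. Here all modes must be corrected at once, although the $j$-th is damped by a factor of order $e^{-cj^2}$. We describe the effect of the perturbation in a basis of Floquet solutions, in the spirit of \cite{CLM}. Its high-frequency part is cancelled by adjusting the derivatives of the drift at one end point. The rest is removed by binary Darboux transformations \cite{MS}, which are time-dependent relatives of the isospectral deformations in \cite{GL,PT}. The main idea is to switch such a transformation on from one end of the interval and off from the other. The coefficients then return to their original values, while the solutions are left multiplied by a prescribed matrix.

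The switching uses the controllability method of \cite{FI}. The second theorem follows the approach of \cite{GL,SM}, which compares two equations through an intertwining kernel, with a weighted estimate in the style of \cite{BK}. Section \ref{sec:app} applies both theorems to repeated trajectories and to diffusion approximations of Birth-and-Death processes.

\section{Main results and assumptions}

Let $Q=[0,1]\times[0,T]$. All coefficients belong to $C^\infty(Q)$, with its usual topology, and diffusion coefficients are positive on $Q$. Thus a neighbourhood of a function contains all smooth functions that are close enough to it in some $C^k$ norm. The process is either reflected at both end points or absorbed at both. In the second case it stays at the point where it is absorbed, so the kernels include the two absorption probabilities. The proofs are in Section \ref{sec:proofs}.

\begin{thm}[Invisibility]\label{thm:hide}
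Let $(a,b)$ be as above and let $J\subset[0,T]\setminus\{s_0,\dots,s_n\}$ be compact. For every neighbourhood $\mathcal V$ of $(a,b)$ there is a neighbourhood $\mathcal U$ of $(a,b)$ with the following property. For each $(a^*,b^*)\in\mathcal U$ there exists $(\tilde a,\tilde b)\in\mathcal V$, equal to $(a,b)$ near the observation times, such that
\[
(\tilde a,\tilde b)=(a^*,b^*)\ \text{ on }[0,1]\times J,
\qquad
P_i^{\tilde a,\tilde b}=P_i^{a,b}\ \text{ for }1\le i\le n .
\]
If $a^*=a$, one can take $\tilde a=a$.
\end{thm}

The second result shows that $J$ cannot contain an observation time when $a$ is fixed, and that the missing information can be recovered. We write $\zeta$ for the absorption time.

\begin{thm}[Identification]\label{thm:see}
Consider two smooth drifts $b_1,b_2$ with the same smooth diffusion coefficient $a>0$, and fix $i$.
\begin{itemize}
\item[(i)] If $P_i^{a,b_1}=P_i^{a,b_2}$, then $b_1=b_2$ at the times $s_{i-1}$ and $s_i$.
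\item[(ii)] Suppose that the process is absorbed, and that for almost every $x\in(0,1)$ the law of $(X_{s_i},\zeta\wedge s_i)$ given $X_{s_{i-1}}=x$ is the same for both drifts. Then $b_1=b_2$ on $[0,1]\times[s_{i-1},s_i]$.
\end{itemize}
\end{thm}

\begin{rem}
Smallness cannot be dropped from Theorem \ref{thm:hide}. Take a reflected process with constant $a$, and let $b^*$ be a large constant on a time interval $J\subset(s_{i-1},s_i)$. Paths driven by the same noise have all merged once the lowest one reaches $1$, which happens during $J$ with probability close to one. Whatever is done outside $J$, the laws $P_i(x,\cdot)$ are then arbitrarily close to each other in total variation. They cannot equal those of the fixed kernel $P_i^{a,b}$, which do depend on $x$.
\end{rem}

\begin{rem}\label{rem:one}
In Theorem \ref{thm:see}(ii), absorption times are needed at both ends. If they are recorded at one end only, every smooth drift has the same law of the data as some other smooth drift. See the end of Section \ref{sec:end}.
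\end{rem}

\section{Application to Bayesian inference}\label{sec:app}

\subsection{Repeated trajectories}

Let $a$ be known and let $X_0$ have a fixed positive density on $(0,1)$. We observe $M$ independent trajectories at the times $s_0,\dots,s_n$, and let $M\to\infty$.

\begin{prop}\label{prop:bayes}
\begin{itemize}
\item[(i)] Let $J$ be as in Theorem \ref{thm:hide}. Let $\Psi$ be a real functional of the restriction of the drift to $[0,1]\times J$ that is not constant on any neighbourhood of $b$. Then no sequence of estimators of $\Psi$ is consistent throughout a neighbourhood of $b$.
\item[(ii)] Suppose that the process is absorbed and that $\zeta\wedge T$ is also recorded. For every Borel prior $\mu_0$ on $C^\infty(Q)$, the posterior distribution of the drift is consistent at $\mu_0$-almost every $b$.
\end{itemize}
\end{prop}

Part (i) covers point values, local averages and nonlinear features of the drift, and estimators derived from any prior. Part (ii) needs no moment condition, and covers Gaussian priors with smooth paths.

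\subsection{Birth-and-Death processes}

The diffusion approximation of a Birth-and-Death process of size $N$ with rates $U,D$ has coefficients $a=(U+D)/N$ and $b=U-D$; see \cite{CDK}. Fix $N$ and let the rates be smooth and strictly positive on $Q$. By Theorem \ref{thm:hide}, any small enough change of the rates during $J$, such as a temporary reduction of transmission, is part of a pair of positive rates for which the diffusion model gives the original law of the data. The correction may alter both rates. We make no claim for the model with $D$ fixed, or for the jump process itself.

\section{Proofs}\label{sec:proofs}

We use without comment the smoothing estimates, maximum principles and backward uniqueness for parabolic equations with smooth coefficients \cite{F,LM}. A \emph{Dirichlet solution} is a solution vanishing at $x=0$ and $x=1$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ product and norm, and
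\[
e_j(x)=\sqrt2\sin(j\pi x),\qquad \lambda_j=\pi^2j^2,\qquad \Lambda=\operatorname{diag}(\lambda_j).
\]
Constants $C$ may change from line to line. It is enough to treat one interval between observations, which we call $[0,T]$.

\subsection{Reductions}\label{sec:red}

Put $\ell(t)=\int_0^1a(x,t)^{-1/2}dx$. In the space variable $\ell(t)^{-1}\int_0^xa(y,t)^{-1/2}dy$ and the clock $\int_0^t(2\ell^2)^{-1}$, equation \eqref{sde} has diffusion coefficient $2$ on $[0,1]$. By It\^o's formula, the new drift at each point is an invertible affine function of the old one. So we may assume $a\equiv2$ in Theorem \ref{thm:see}.

For Theorem \ref{thm:hide}, choose $\chi\in C_c^\infty(0,T)$ equal to $1$ on $J$, and a nonzero $\theta\ge0$ in $C_c^\infty((0,T)\setminus J)$. Let
\[
\tilde a=(1+c\,\theta(t))\big(a+\chi(t)(a^*-a)\big).
\]
The total duration of the clock of $\tilde a$ is affine in $c$, and we choose $c$ so that it equals that of $a$. Then $c\to0$ as $a^*\to a$, and $c=0$ if $a^*=a$. The coordinates attached to $a$ and $\tilde a$ agree near the times $0$ and $T$. In these coordinates, $(a,b)$ and $(\tilde a,b+\chi(b^*-b))$ both have diffusion coefficient $2$. Their drifts differ by a small smooth function supported in a fixed compact set of interior times. It therefore suffices to hide perturbations of the drift when $a\equiv2$, and to return through the coordinates of $\tilde a$.

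After reversing time and renaming the drift, the backward Kolmogorov equation is
\begin{equation}\label{u}
u_t=u_{xx}+bu_x .
\end{equation}
The absorbed kernel is the map $\Pi^b:u(\cdot,0)\mapsto u(\cdot,T)$ on $C[0,1]$, with the boundary values held constant in time. The reflected kernel is the same map under Neumann conditions. Let $u$ be a Neumann solution, and let $v_t+v_{xx}-bv_x=0$ with constant boundary values. Integration by parts gives
\[
\frac{d}{dt}\int_0^1uv_x\,dx=0 .
\]
Hence the reflected kernel of $b(x,t)$ and the absorbed kernel of $-b(x,T-t)$ determine each other. This is Siegmund's duality \cite{S}. From now on we consider only absorption.

If $h>0$ is smooth, $b=2h_x/h$ and $V=(h_t-h_{xx})/h$, then $u$ solves \eqref{u} if and only if $z=hu$ solves
\begin{equation}\label{z}
z_t=Hz,\qquad H=\p_x^2+V(x,t).
\end{equation}
We use $h_0=\exp(\frac12\int_0^xb)$, and extend its potential $V$ smoothly to all times, with support in $-1<t<T+1$. The same choice for the drift $b+w$ gives the potential
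\begin{equation}\label{Vw}
V^w=V+\tfrac12\int_0^xw_t\,dy-\tfrac12w_x-\tfrac14(2bw+w^2).
\end{equation}

\subsection{Proof of Theorem \ref{thm:hide}}

Fix $0<t_0<t_1<T$ with $J\subset(t_0,t_1)$. A \emph{perturbation} is a smooth function $w$ supported in $[0,1]\times(t_0,t_1)$. For small $w$ we need a drift $\tilde b$ close to $b$, equal to $b+w$ during $J$ and to $b$ near $0$ and $T$, with $\Pi^{\tilde b}=\Pi^b$.

\subsubsection{High frequencies}

Put $\alpha_0=0$, and define functions of $(x,t)$ recursively by
\begin{equation}\label{rec}
\begin{gathered}
2\p_x\beta_r=(\p_t-H)\alpha_r,\qquad 2\p_x\alpha_{r+1}=-(\p_t-H)\beta_r,\\
\alpha_{r+1}(0,t)=\alpha_{r+1}(1,t)=0 .
\end{gathered}
\end{equation}
The first equation determines $\beta_r$ up to its mean $\nu_r(t)=\int_0^1\beta_r\,dx$. The equation for $\alpha_{r+1}$ is solvable exactly when
\begin{equation}\label{ode}
\nu_r'=[\p_x\beta_r]_0^1+\int_0^1V\beta_r\,dx .
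\end{equation}
This is a linear differential equation for $\nu_r$, which we solve with $\nu_0(-1)=1$ and $\nu_r(-1)=0$ for $r\ge1$. In particular $\beta_0=\nu_0=\exp\int_{-1}^t\int_0^1V$. On a time interval where $V=0$, all $\alpha_r$ vanish and all $\beta_r$ are constant.

Since $e_j''=-\lambda_je_j$,
\[
(\p_t-H-\lambda_j)(\beta e_j+\alpha e_j')
=\big((\p_t-H)\beta+2\lambda_j\alpha_x\big)e_j+\big((\p_t-H)\alpha-2\beta_x\big)e_j' .
\]
Thus $Y_j^R=\sum_{r\le R}\lambda_j^{-r}(\beta_re_j+\alpha_re_j')$ vanishes at $x=0,1$ and satisfies
\begin{equation}\label{res}
(\p_t-H-\lambda_j)Y_j^R=-2\lambda_j^{-R}(\p_x\alpha_{R+1})\,e_j .
\end{equation}

Let $\gamma_r(V)=\nu_r(T+1)/\nu_0(T+1)$. We call a perturbation $w$ \emph{balanced} if $\gamma_r(V^w)=\gamma_r(V)$ for every $r\ge1$. Mark the objects built from $V^w$ with a tilde, and put $\kappa=\tilde\nu_0(T+1)/\nu_0(T+1)$. For balanced $w$,
\begin{equation}\label{match}
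\tilde Y_j^R=Y_j^R\quad(t\le t_0),\qquad \tilde Y_j^R=\kappa Y_j^R\quad(t\ge t_1).
\end{equation}
Both identities follow by induction on $r$ from uniqueness in \eqref{ode}, with data at $t=-1$ and at $t=T+1$ respectively.

\begin{lem}\label{lem:bal}
For every neighbourhood $\mathcal W$ of $0$, each sufficiently small perturbation agrees on $[0,1]\times J$ with a balanced perturbation in $\mathcal W$.
\end{lem}

\begin{proof}
We first find the highest $x$-derivative in $\gamma_r$. Write $O_p$ for a smooth function depending on $V$ in the following way: each derivative $\p_x^i\p_t^lO_p$, in the supremum norm, is Lipschitz on bounded sets for a norm of $V$ that involves finitely many derivatives, of order at most $\max(p+i,0)$ in $x$. We claim that for $r\ge1$
\begin{equation}\label{lead}
\p_x\alpha_r=-2(-4)^{-r}\nu_0\,\p_x^{2r-2}V+O_{2r-3}.
\end{equation}
For $r=1$ we have $2\p_x\alpha_1=\nu_0(V-\int_0^1V)$. If \eqref{lead} holds, then $\alpha_r=O_{2r-3}$, and \eqref{rec} and \eqref{ode} give in turn
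\begin{gather*}
\p_x\beta_r=(-4)^{-r}\nu_0\,\p_x^{2r-1}V+O_{2r-2},\qquad \beta_r-\nu_r=O_{2r-2},\\
(\nu_r/\nu_0)'=(-4)^{-r}[\p_x^{2r-1}V]_0^1+O_{2r-2}.
\end{gather*}
So $\beta_r=O_{2r-1}$, and \eqref{rec} gives \eqref{lead} for $r+1$.

Integrating the last identity in time and using \eqref{Vw}, we obtain
\[
\gamma_r(V^w)-\gamma_r(V)=-\tfrac12(-4)^{-r}\Big(\int[\p_x^{2r}w]_0^1\,dt+\mathcal R_r(w)\Big).
\]
Here $\mathcal R_r(0)=0$, and $\mathcal R_r$ is Lipschitz on bounded sets for a norm
\[
\|w\|_r=\max_{i\le2r-1,\ l\le l_r}\sup|\p_x^i\p_t^lw| .
\]
We take $l_r$ strictly increasing, so that these norms increase and define the topology.

Choose $\theta\in C_c^\infty((t_0,t_1)\setminus J)$ with integral $1$, and $\chi\in C_c^\infty(-1,1)$ equal to $1$ near $0$. For a sequence $A=(A_r)$ and numbers $0<\delta_r\le1$, let
\[
w_A=w+\sum_{r\ge1}A_r\eta_r,\qquad \eta_r=\theta(t)\frac{x^{2r}}{(2r)!}\chi(x/\delta_r).
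\]
Then $\|\eta_r\|_r\le C_r\delta_r$. If the series converges in $C^\infty$, then $w_A$ is balanced exactly when
\begin{equation}\label{fix}
A_r=\int[\p_x^{2r}w]_0^1\,dt+\mathcal R_r(w_A)\qquad(r\ge1).
\end{equation}

Fix $m$ and suppose $0<\varepsilon:=\|w\|_{m+1}\le1$. We choose $B_r$ and $\delta_r$ inductively. Let $B_r$ bound the modulus of the right side of \eqref{fix} when $w_A$ is replaced by any
\[
w+\sum_{i<r}A_i\eta_i+\rho,\qquad |A_i|\le B_i,\quad\|\rho\|_r\le\varepsilon .
\]
Then choose $\delta_r$ with $C_rB_r\delta_r\le2^{-r}\varepsilon$. On the compact convex set $\prod_r[-B_r,B_r]$ the series converges in $C^\infty$, uniformly in $A$. Its tail from index $r$ has $\|\cdot\|_r$ norm at most $\varepsilon$. So the right side of \eqref{fix} maps this set continuously into itself, and the Schauder--Tychonoff theorem gives a solution.

For $r\le m$, the Lipschitz bounds show inductively that we may take $B_r=K_r\varepsilon$, with $K_r$ and $\delta_r$ independent of $w$. Hence $\|w_A\|_m\le C\varepsilon$. As $m$ is arbitrary, the lemma follows.
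\end{proof}

\subsubsection{Floquet solutions}

A family of smooth functions with one or two integer indices is \emph{moderate} if each $C^m$ norm grows at most polynomially in the indices. For a matrix $c$ and a compact time interval $L$, put
\[
\Omega_{kj}(t)=c_{kj}e^{(\lambda_j-\lambda_k)t},\qquad
|c|_{m,L}=\sum_{k,j}(kj)^m\max_L|\Omega_{kj}| .
\]

\begin{lem}\label{lem:flo}
There are Dirichlet solutions $z_j=e^{-\lambda_jt}\varphi_j$ of \eqref{z} and $g_j=e^{\lambda_jt}\psi_j$ of $g_t=-Hg$ with $\langle z_j,g_k\rangle=\delta_{jk}$. The families $\varphi_j,\psi_j$ are moderate on $Q$, and the $z_j(0)$ span a dense subspace of $L^2$.

For small balanced $w$, the equation with potential $V^w$ has Dirichlet solutions $\tilde z_j$ such that, for some matrices $c^\pm$,
\[
\tilde z_j=z_j+\sum_kc^-_{kj}z_k\ \text{ on }[0,t_0],\qquad
\tilde z_j=\kappa\Big(z_j+\sum_kc^+_{kj}z_k\Big)\ \text{ on }[t_1,T].
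\]
For compact intervals $L^-\subset(0,t_0)$ and $L^+\subset(t_1,T)$, all the numbers $|c^\pm|_{m,L^\pm}$ are finite and tend to $0$ as $w\to0$.
\end{lem}

\begin{proof}
Fix $D>4\sup|V|$, and $j_0\ge2$ with $\lambda_{j_0}-\lambda_{j_0-1}\ge2D$. For $p\ge j_0$, let $G_pf$ be the solution of $y_t-y_{xx}-\lambda_py=f$ under Dirichlet conditions whose sine coefficients of index $k\ge p$ vanish at $t=-1$, and whose other coefficients vanish at $t=T+1$. Duhamel's formula, forwards for the first group and backwards for the second, gives $\|G_p\|\le2/D$ for the norm $\sup_te^{-Dt}\|y(t)\|$. So for $p=\max(j,j_0)$ the equation
\[
y=e^{(\lambda_p-\lambda_j)t}e_j+G_p(Vy)
\]
has a unique solution, which depends continuously on $V$. Put $z_j=e^{-\lambda_pt}y$.

The function $Y_j^R$ equals $e_j$ at $t=-1$ and is a multiple of $e_j$ at $t=T+1$. For $j\ge j_0$, the difference $\varphi_j-Y_j^R$ thus satisfies the side conditions of $G_j$. By \eqref{res},
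\begin{equation}\label{asy}
\sup_t\|\varphi_j-Y_j^R\|\le C\lambda_j^{-R}\sup|\p_x\alpha_{R+1}|,
\end{equation}
with $C$ independent of $j$ and $j_0$. In particular $\varphi_j=\nu_0e_j+O(1/j)$ in $L^2$.

Define $S(t):\ell^2\to L^2$ by $S(t)\xi=\sum\xi_j\varphi_j(t)$. It is norm continuous in $t$ and differs from an isomorphism by a Hilbert--Schmidt operator, so it is Fredholm of index zero. In the sine basis $S(T+1)$ is lower triangular. Its diagonal entries are $1$ for $j<j_0$ and $\nu_0(T+1)+O(1/j)$ otherwise. Taking $j_0$ large makes them nonzero, so $S(T+1)$ is injective. If $S(t)\xi=0$, solving forwards gives $S(T+1)e^{-(T+1-t)\Lambda}\xi=0$, and so $\xi=0$. Hence $S(t)$ is invertible, with inverse bounded uniformly in $t$.

Let $\psi_j(t)$ be the dual basis. Since $\langle z_k,g_j\rangle$ is constant for every $k$, the function $g_j$ solves the adjoint Dirichlet problem. The functions $\varphi_j$ and $\psi_j$ are bounded in $L^2$ on $[-1,T+1]$. Repeated smoothing estimates, with $\lambda_j\varphi_j$ and $\lambda_j\psi_j$ treated as sources, show that they are moderate on $Q$.

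Construct $\tilde z_j=e^{-\lambda_jt}\tilde\varphi_j$ from $V^w$ with the same $D$ and $j_0$. Outside $(t_0,t_1)$ it solves \eqref{z}, so it has constant coefficients in the basis $z_k$. This defines $c^\pm$, with
\[
\Omega^-_{kj}=\langle\tilde\varphi_j-\varphi_j,\psi_k\rangle\ \text{ on }[0,t_0],\qquad
\Omega^+_{kj}=\langle\kappa^{-1}\tilde\varphi_j-\varphi_j,\psi_k\rangle\ \text{ on }[t_1,T].
\]
By \eqref{match} and \eqref{asy}, these are at most $C_R\lambda_j^{-R}$ in modulus, for every $R$. They are exponentials in $t$, so on $L^\pm$
\[
|\Omega^\pm_{kj}|\le C_R\lambda_j^{-R}e^{-\delta|\lambda_k-\lambda_j|}
\]
for some $\delta>0$. Thus every $|c^\pm|_{m,L^\pm}$ is finite. Along a sequence $w\to0$, each $C_R$ stays bounded, $\kappa\to1$, and each entry tends to $0$. Dominated convergence ends the proof.
\end{proof}

\subsubsection{Creating and removing a matrix}

\begin{lem}\label{lem:dar}
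Let $L=[\sigma,\sigma']\subset(0,T)$. There is $m_0$ such that the following holds whenever all $|c|_{m,L}$ are finite and $|c|_{m_0,L}$ is small. Put $z_j^c=z_j+\sum_kc_{kj}z_k$. There is a smooth drift on $[0,1]\times L$, equal to $b$ near $\sigma$ and $\sigma'$, for which the Dirichlet problem for \eqref{u} carries $(z_j/h_0)(\sigma)$ to $(z_j^c/h_0)(\sigma')$ for every $j$. Another such drift carries $(z_j^c/h_0)(\sigma)$ to $(z_j/h_0)(\sigma')$. Both tend to $b$ in $C^\infty$ when all $|c|_{m,L}$ tend to $0$.
\end{lem}

\begin{proof}
Split $L$ at its midpoint $\sigma_*$. Call the two halves $L_0$ and $L_1$, in either order. Lemma \ref{lem:sw} gives a moderate family $F_k$ such that $e^{-\lambda_kt}F_k$ solves \eqref{z} and
\begin{gather*}
F_k=0\ \text{ near }\sigma\text{ and }\sigma',\qquad F_k=\varphi_k\ \text{ near }\sigma_*,\\
F_k(0,t)=0\ \text{ on }L_0,\qquad F_k(1,t)=0\ \text{ on }L_1 .
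\end{gather*}
Suppose first that $c$ is an $N\times N$ matrix. Regard $F=(F_k)_{k\le N}$ as a row, and $g=(g_k)_{k\le N}$ and $\psi=(\psi_k)_{k\le N}$ as columns. The row $f=Fe^{-t\Lambda}c$ consists of solutions of \eqref{z}.

\emph{The transformation.} If $z$ solves \eqref{z}, the form $gz\,dx+(gz_x-g_xz)\,dt$ is closed. Let $\Theta$ be any primitive of it. Let $\tau$ be the matrix primitive of the same form for $f$, with $\tau(0,\sigma_*)=I$. Assume that $\tau$ is invertible, and put $p=f\tau^{-1}$. Apply $\p_t-H$ to $p\tau=f$, using $\tau_x=gf$ and $\tau_t-\tau_{xx}=-2g_xf$. This gives $(\p_t-H)p=2(pg)_x\,p$. The same calculation for $p\Theta$ then gives
\begin{equation}\label{dar}
(\p_t-H)(z-p\Theta)=2(pg)_x\,(z-p\Theta).
\end{equation}
So $z-p\Theta$ solves the equation with potential $V+2(pg)_x$, and equals $z$ near $\sigma$ and $\sigma'$.

\emph{The Dirichlet solutions.} For a Dirichlet solution $z$, both $\int_0^xgz$ and $-\int_x^1gz$ are primitives. Define
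\[
\mathcal D_0z=z+p\int_x^1gz,\qquad \mathcal D_1z=z-p\int_0^xgz .
\]
During $L_i$ the function $\mathcal D_iz$ vanishes at both end points: $p$ vanishes at $x=i$, and the integral vanishes at the other. By biorthogonality, $\mathcal D_0z_j-\mathcal D_1z_j=p_j$ for $j\le N$. Near $\sigma_*$ we have $z_j^c-z_j=f_j$ and $\tau=I+\int_0^xgf$. There $\mathcal D_1(z_j^c-z_j)$ is the $j$-th entry of $f-p(\tau-I)=p$. Therefore
\[
\mathcal D_0z_j=\mathcal D_1z_j^c\qquad\text{near }\sigma_* .
\]
These two functions join to form a Dirichlet solution of the new equation on all of $L$. It runs from $z_j$ to $z_j^c$ if $L_0$ comes first, and from $z_j^c$ to $z_j$ otherwise.

\emph{The drift.} The matrix $\tau(i,t)$ is constant during $L_i$, and $\tau(1,\sigma_*)=I+c$. Hence
\[
e^{-t\Lambda}\tau e^{t\Lambda}=I+\mathcal M\Omega,\qquad
\mathcal M=\begin{cases}\int_0^x\psi F&\text{on }L_0,\\ I-\int_x^1\psi F&\text{on }L_1.\end{cases}
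\]
The two formulas agree near $\sigma_*$, and the entries of $\mathcal M$ are moderate. Take the primitive $\Theta$ for $z=h_0$ that vanishes at $(0,\sigma)$. Then $\omega=e^{-t\Lambda}\Theta$ is moderate, because $\lambda_j>0$. The transform of $h_0$ is
\begin{equation}\label{h}
h=h_0-F\Omega(I+\mathcal M\Omega)^{-1}\omega
=h_0-\sum_{q\ge0}(-1)^qF\Omega(\mathcal M\Omega)^q\omega .
\end{equation}

Choose $m_0$ so that $|F_k|,|\omega_k|\le Ck^{m_0}$ and $|\mathcal M_{jk}|\le C(jk)^{m_0}$. The $q$-th term is bounded by $C(C|c|_{m_0,L})^{q+1}$, with $C$ independent of $N$. For small $|c|_{m_0,L}$ the same estimate sums the Neumann series of $I+\mathcal M\Omega$, so $\tau$ is indeed invertible. A derivative of order $m$ of the $q$-th term is a sum of at most $(2q+3)^m$ products. In each product, at most $2m$ factors $\Omega$ require a larger weight than $m_0$, and that weight depends only on $m$. So \eqref{h} converges in $C^\infty$, we have $h>0$ for small $|c|_{m_0,L}$, and $h\to h_0$ when all $|c|_{m,L}\to0$. The drift $2h_x/h$ has the required properties for $j\le N$.

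For infinite $c$, apply this to its $N\times N$ corners. The bounds above dominate the sums over all indices in \eqref{h}, so the drifts converge in $C^\infty$ as $N\to\infty$. For each $j$, the truncated functions $z_j^c$ converge uniformly on $[0,1]\times L$. The conclusion passes to the limit.
\end{proof}

\subsubsection{End of the proof}\label{sec:end}

By Lemma \ref{lem:bal} we may assume that $w$ is balanced. Fix intervals $L^\pm$ as in Lemma \ref{lem:flo}. Let $b'$ be the first drift of Lemma \ref{lem:dar} for $c^-$ on $L^-$, the second drift for $c^+$ on $L^+$, and $b+w$ elsewhere. Then $b'\to b$ as $w\to0$.

Consider the Dirichlet solution for $b'$ that starts from $z_j/h_0$. After $L^-$ it equals $\tilde z_j/h_0$. At time $t_1$ it equals $\kappa z_j^{c^+}/h_0$. After $L^+$ it equals $\kappa z_j/h_0$. By density, every Dirichlet solution for $b'$ is, after $L^+$, exactly $\kappa$ times the corresponding solution for $b$.

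It remains to remove $\kappa$ and to correct the absorption probabilities. Let $u_0,u_1$ be the solutions for $b$ with initial values $1-x$ and $x$ and constant boundary values. Let $u_0',u_1'$ be those for $b'$. Both pairs sum to $1$, and $u_i,u_i'$ vanish at $x=1-i$. Fix a compact interval $L\subset(t_1,T)$ later than $L^+$. There $b'=b$, and $\kappa u_i-u_i'\to0$ in $C^\infty$ as $w\to0$.

Apply Lemma \ref{lem:sw} with $\lambda=0$ to $h_0(\kappa u_i-u_i')$, divide by $h_0$ and add $u_i'$. We obtain solutions $v_i$ of \eqref{u} on $L$ that vanish at $x=1-i$, start as $u_i'$ and finish as $\kappa u_i$. Their sum $v$ starts as $1$, finishes as $\kappa$, and tends to $1$ in $C^\infty$ as $w\to0$. Define
\[
\tilde b=b+2v_x/v\ \text{ on }L,\qquad \tilde b=b'\ \text{ elsewhere}.
\]
On $L$, division by $v$ turns solutions for $b$ into solutions for $\tilde b$. This removes the factor $\kappa$ from the Dirichlet solutions. Moreover $v_i/v$ has the same constant boundary values as $u_i$, and joins $u_i'$ to $u_i$. Every continuous function is a linear combination of $1-x$, $x$ and a function vanishing at both ends. Hence $\Pi^{\tilde b}=\Pi^b$, which proves Theorem \ref{thm:hide}. \qed

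\medskip
For Remark \ref{rem:one}, use Lemma \ref{lem:sw} to switch a nonzero Dirichlet solution of \eqref{u} on and then off, keeping it zero at $x=1$. Call the result $F$, and put $v=1+\varepsilon F$ with $\varepsilon>0$ small. The drift $b+2v_x/v$ differs from $b$. Division by $v$ preserves initial values, final values, all boundary values at $1$, and vanishing at $0$. Since constants are solutions for both drifts, the law of the final state and of the time of absorption at $1$ is unchanged.

\subsection{Proof of Theorem \ref{thm:see}}

We take $a\equiv2$ and work in the original direction of time. Let $h_i=\exp(\frac12\int_0^xb_i)$. The density of the surviving process with drift $b_i$ is $h_iu_i$, where $u_i$ is a Dirichlet solution of
\[
u_t=H_iu,\qquad H_i=\p_x^2+V_i,\qquad V_i=-(\p_th_i+\p_x^2h_i)/h_i .
\]
The densities of the absorption time at $0$ and $1$ are $h_i\p_xu_i(0,t)$ and $-h_i\p_xu_i(1,t)$. Let $U_i(t,s)$ be the propagators on $L^2(0,1)$. They are injective with dense range. Put $E=h_2/h_1$, so that $E(0,t)=1$, and let $E_t$ denote multiplication by $E(\cdot,t)$. Equality of the kernels gives
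\[
U_1(T,0)E_0=E_TP,\qquad P=U_2(T,0).
\]

\subsubsection{A bounded intertwining operator}

For $\varepsilon>0$ let
\[
Z_\varepsilon(t)=U_1(t,0)E_0(P^*P+\varepsilon)^{-1}P^*U_2(T,t).
\]
Then $\|Z_\varepsilon(0)\|\le\|E_0\|$ and $\|Z_\varepsilon(T)\|\le\|E_T\|$. Lemma \ref{lem:three} bounds $Z_\varepsilon(t)$ uniformly in $t$ and $\varepsilon$. Since $P$ is injective, $Z_\varepsilon(t)U_2(t,0)\to U_1(t,0)E_0$ strongly as $\varepsilon\to0$. Thus $\|U_1(t,0)E_0f\|\le C\|U_2(t,0)f\|$ for all $f$. By density there are uniformly bounded operators $K(t)$ with
\begin{equation}\label{int}
K(t)U_2(t,s)=U_1(t,s)K(s),\qquad K(0)=E_0,\qquad K(T)=E_T .
\end{equation}
The first identity shows that $K$ is weakly continuous. Differentiating it at $t=s$ gives, for $\phi,\psi\in H^2\cap H_0^1$,
\begin{equation}\label{weak}
\frac d{dt}\langle K\psi,\phi\rangle=\langle K\psi,H_1\phi\rangle-\langle KH_2\psi,\phi\rangle .
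\end{equation}

\begin{proof}[Proof of part (i)]
The bounded functions $K_{kj}=\langle Ke_j,e_k\rangle$ satisfy $K_{kj}'=(\lambda_j-\lambda_k)K_{kj}+O(1)$, uniformly in $j,k$. For $j>k$, integration from $T$ gives $|K_{kj}(0)|\le C/(\lambda_j-\lambda_k)$. Take $j=k+m$ and let $k\to\infty$. We obtain $\int_0^1E(x,0)\cos(m\pi x)\,dx=0$ for every $m\ge1$. So $E(\cdot,0)$ is constant, which means that $b_1=b_2$ at time $0$. Taking $k>j$ and integrating from $0$ gives the result at time $T$.
\end{proof}

\subsubsection{Absorption times}

\begin{proof}[Proof of part (ii)]
Let $u_2=U_2(\cdot,s)\psi$ and $u_1=Ku_2$. Then
\begin{equation}\label{flux}
\p_xu_1(\xi,t)=E(\xi,t)\,\p_xu_2(\xi,t),\qquad \xi\in\{0,1\},\quad t>s .
\end{equation}
For $s=0$ this is the hypothesis. For other $s$ it follows from the density of the range of $U_2(s,0)$ and smoothing.

Identity \eqref{flux} extends \eqref{weak} to smooth $\phi$ with only $\phi(1)=0$, provided that $\psi'(0)=0$. Indeed, the additional boundary term in $\langle u_1(t)-u_1(s),\phi\rangle$ is $-\phi(0)\int_s^t\p_xu_2(0,\cdot)$. This is $o(t-s)$, because $u_2(t)\to\psi$ in $H^2$ as $t\downarrow s$.

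Let $K(x,y,t)$ be the distribution kernel of $K(t)$. Extend it oddly across $y=1$, and by zero to $x<0$ and to $t\notin[0,T]$. Extend $V_2$ evenly across $y=1$, and $V_1$ smoothly to $x<0$. Put
\[
\mathcal P=\p_t-\p_x^2+\p_y^2,\qquad \mathcal C=\{(x,y,t):|1-y|<1-x\}.
\]
Then
\begin{equation}\label{ultra}
\mathcal PK=\big(V_1(x,t)-V_2(y,t)\big)K\qquad\text{in }\mathcal C .
\end{equation}
To check this near a point with $x\ge0$, take $\phi(x)$ and $\psi(y)$ with small supports, and apply the extended identity \eqref{weak} to $\phi$ and $\psi(y)-\psi(2-y)$. These two functions have disjoint supports. Since $K(0)$ and $K(T)$ are multiplication operators, no terms appear at $t=0$ or $t=T$.

Let $\mathcal I$ denote integration in $x$ from $-\infty$, and put $k=\mathcal I^3K$. This is defined in $\mathcal C$, which is stable under decreasing $x$. Integration is a Hilbert--Schmidt operator on $L^2(0,1)$, so $k,k_x,k_{xx}\in L^2(\mathcal C)$. Integration by parts gives
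\[
\mathcal I^3(V_1K)=\sum_{i=0}^3(-1)^i\binom3i\,\mathcal I^i\big((\p_x^iV_1)k\big).
\]
So \eqref{ultra} implies
\[
|\mathcal Pk|\le C\big(|k|+\mathcal I|k|\big)\qquad\text{in }\mathcal C .
\]
In particular $(\p_t+\p_y^2)k\in L^2(\mathcal C)$, and therefore $k_y\in L^2_{\rm loc}(\mathcal C)$.

Let $q=(1-x)^2-(1-y)^2$ and $\delta>0$. Choose a smooth cutoff $\chi(q)$ that vanishes for $q\le\delta$ and equals $1$ for $q\ge2\delta$. The function $\chi k$ has compact support in $\mathcal C$. The commutator $[\mathcal P,\chi]k$ is in $L^2$ and is supported where $q\le2\delta$. As $q$ decreases in $x$, we have $\|e^{sq}\mathcal I|k|\|\le\|e^{sq}k\|$ for $s>0$. Lemma \ref{lem:car} gives, for large $s$,
\[
s^{3/2}\|e^{sq}\chi k\|\le C_\delta\big(\|e^{sq}\chi k\|+e^{2s\delta}\big).
\]
Absorbing the first term and letting $s\to\infty$ shows that $k=0$ where $q>2\delta$. As $\delta$ is arbitrary, the kernel $K$ vanishes for $0<x<y<1$. The same argument at the other end point shows that it vanishes for $0<y<x<1$.

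By weak continuity and boundedness, each $K(t)$ therefore commutes with multiplication by indicators of intervals. So it is multiplication by a function $m(\cdot,t)$. Writing $m=u_1/u_2$ for a positive solution $u_2$ shows that $m$ is smooth in the interior. Every Dirichlet solution $u_2$ then satisfies
\[
\big(m_t-m_{xx}-(V_1-V_2)m\big)u_2=2m_x\,\p_xu_2 .
\]
If $m_x\ne0$ on an interval at some time $t$, the restrictions of the functions $u_2(t)$ to that interval lie in a one-dimensional space. This contradicts their density, so $m$ depends only on $t$.

Now \eqref{flux} and Hopf's lemma give $m(t)=E(0,t)=E(1,t)$, so all three equal $1$. It follows that $V_1=V_2$, and \eqref{int} gives $E(\cdot,T)=1$. Thus $h_1$ and $h_2$ solve the same equation $h_t+h_{xx}+V_1h=0$ with the same lateral and terminal values. They coincide, and so $b_1=b_2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:bayes}}

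For (i), take any neighbourhood of $b$ and apply Theorem \ref{thm:hide} with $a^*=a$. Choose $b^*$ close to $b$ with $\Psi(b^*)\ne\Psi(b)$. The resulting $\tilde b$ lies in the given neighbourhood and has $\Psi(\tilde b)\neq\Psi(b)$. It gives the same law of the data as $b$ for every $M$, so no estimator is consistent at both.

For (ii) we use Doob's theorem \cite[Section 6.2]{GV}. It states that, for independent identically distributed data from a measurable and identifiable model with Polish parameter and sample spaces, the posterior is consistent at almost every parameter under the prior. The space $C^\infty(Q)$ is Polish, and Girsanov's theorem makes the law of the data continuous in $b$ in total variation. The surviving process has a positive density on $(0,1)$ at each $s_{i-1}$. So the law of one observed trajectory determines the conditional laws in Theorem \ref{thm:see}(ii), and hence determines $b$. \qed

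\appendix
\section{Auxiliary Lemmas}

The first lemma uses the method of \cite{FI}. What matters here is that the cost is only polynomial in $\lambda$.

\begin{lem}\label{lem:sw}
Let $H=\p_x^2+V$ with $V$ smooth on $[0,1]\times[\sigma,\sigma']$, and let $\xi\in\{0,1\}$ and $\lambda\ge0$. Suppose that $y$ is smooth, $(\p_t-H-\lambda)y=0$ and $y(\xi,t)=0$. There is a smooth solution $F$ of the same equation with $F(\xi,t)=0$, such that $F=0$ near $\sigma$ and $F=y$ near $\sigma'$. For each $m$,
\[
\|F\|_{C^m}\le C(1+\lambda)^{m'}\|y\|_{C^{m'}},
\]
where $C$ and $m'$ do not depend on $\lambda$ or $y$. The same holds with $\sigma$ and $\sigma'$ exchanged.
\end{lem}

\begin{proof}
By symmetry take $\xi=1$. Fix $\sigma<\sigma_1<\sigma_2<\sigma'$, and a smooth $\chi(t)$ going from $0$ to $1$ with $\chi'$ supported in $(\sigma_1,\sigma_2)$. Extend $V$ and $G=\chi'y$ to $x\in[-1,1]$ by a fixed continuous linear extension operator in $x$. Put
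\[
\theta=\frac1{(t-\sigma_1)(\sigma_2-t)},\qquad \Phi=s\,\theta(t)\big(10-(x-2)^2\big).
\]
Let $v\in C_c^\infty((-1,1]\times(\sigma_1,\sigma_2))$ vanish at $x=1$, and put $k=e^{-\Phi}v$. Then $e^{-\Phi}(\p_t+\p_x^2+\lambda)v=Sk+Ak$, where
\[
S=\p_x^2+\Phi_x^2+\Phi_t+\lambda,\qquad A=\p_t+2\Phi_x\p_x+\Phi_{xx}.
\]
Integration by parts in space and time gives an expression that does not contain $\lambda$:
\begin{align*}
2\langle Sk,Ak\rangle={}&2\int(\Phi_xk_x^2)(1,t)\,dt-4\iint\Phi_{xx}k_x^2\\
&-\iint\big(4\Phi_{xx}\Phi_x^2+4\Phi_x\Phi_{xt}+\Phi_{tt}\big)k^2 .
\end{align*}
The first two terms are nonnegative. Also $-4\Phi_{xx}\Phi_x^2\ge32s^3\theta^3$, while the remaining coefficients are $O(s^2\theta^3)$. Fixing $s$ large enough to absorb $V$, we get
\[
\|e^{-\Phi}v\|\le C\|e^{-\Phi}(\p_t+H+\lambda)v\|
\]
uniformly in $\lambda$.

By the Hahn--Banach theorem, $(\p_t-H-\lambda)r=G$ has a weak solution with the Dirichlet condition at $x=1$ and with $\|e^\Phi r\|\le C\|e^\Phi G\|\le C'\|G\|$. The weight $e^\Phi$ grows faster than any power at $\sigma_1$ and $\sigma_2$, so the extension of $r$ by zero is a weak solution for all times. Repeated local smoothing estimates, with $\lambda r$ treated as a source, bound $r$ in $C^m$ for $0\le x\le1$ as required. Take $F=\chi y-r$. For the last assertion take $y-F$.
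\end{proof}

The next lemma is a three-lines estimate that tolerates bounded perturbations, in the spirit of the convexity theorems of \cite{AN}.

\begin{lem}\label{lem:three}
Let $U_1,U_2$ be the Dirichlet propagators of $u_t=u_{xx}+V_iu$, with $V_i$ smooth and $\sup|V_1|+\sup|V_2|\le B$, where $B>0$. For every bounded operator $X$, the operator $Z(t)=U_1(t,0)XU_2(T,t)$ satisfies
\[
\|Z(t)\|\le2e^{8\pi B^2T^2}\max\big(\|Z(0)\|,\|Z(T)\|\big).
\]
\end{lem}

\begin{proof}
Let $A=-\p_x^2$ with Dirichlet conditions, and let $\phi,\psi$ be finite sine sums of norm one. On the strip $0\le t\le T$ define
\[
F(t+is)=\langle e^{-isA}Z(t)e^{isA}\psi,\phi\rangle .
\]
Since $Z'+AZ-ZA=V_1Z-ZV_2$ weakly, we have $|\bar\p F|\le\frac B2\|Z(t)\|$. Put $\varrho=8\pi B^2$ and $Z_*=\sup_te^{\varrho t^2}\|Z(t)\|$. Fix $t_*\in[0,T]$ and let
\[
G(z)=F(z)\exp\Big(\tfrac\varrho2(z-t_*)^2+2\varrho t_*z-\varrho t_*^2\Big).
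\]
At $z=t+is$, the exponent has real part $\varrho t^2-\frac\varrho2|z-t_*|^2$. So $|\bar\p G|\le\frac B2Z_*e^{-\varrho|z-t_*|^2/2}$. By symmetric rearrangement, the Cauchy transform $G_1$ of $\bar\p G$ over the strip satisfies
\[
|G_1|\le\frac{BZ_*}{2\pi}\int_{\mathbb C}\frac{e^{-\varrho|z|^2/2}}{|z|}\,d^2z
=BZ_*\sqrt{\frac\pi{2\varrho}}=\frac{Z_*}4 .
\]
The function $G-G_1$ is bounded and continuous on the closed strip and holomorphic inside. The maximum principle gives
\[
|G(t_*)|\le e^{\varrho T^2}\max\big(\|Z(0)\|,\|Z(T)\|\big)+Z_*/2 .
\]
The supremum of the left side over $\phi,\psi,t_*$ is $Z_*$.
\end{proof}

\begin{lem}\label{lem:car}
Let $\mathcal P=\p_t-\p_x^2+\p_y^2$ and $q=(1-x)^2-(1-y)^2$. If $v$ and $\mathcal Pv$ are in $L^2(\mathbb R^3)$ and $v$ has compact support in $\{q\ge\delta\}$, then for $s>0$
\[
(64\delta s^3-16s^2)\|e^{sq}v\|^2\le\|e^{sq}\mathcal Pv\|^2 .
\]
\end{lem}

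\begin{proof}
By mollification we may take $v$ smooth. We have $-e^{sq}\mathcal Pe^{-sq}=S+A$, with symmetric and antisymmetric parts
\[
S=\p_x^2-\p_y^2+4s^2q,\qquad A=-\p_t-4s\big((x-1)\p_x+(y-1)\p_y+1\big).
\]
Their commutator is $[S,A]=-8sS+64s^3q$. For $k=e^{sq}v$,
\[
\|(S+A)k\|^2\ge\|Sk\|^2-8s\|Sk\|\|k\|+64s^3\langle qk,k\rangle\ge(64\delta s^3-16s^2)\|k\|^2 .\qedhere
\]
\end{proof}

\end{document}
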